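# SplineGRPO: The Least Rescaling That Gives Softmax Group Advantages an Exact Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

At finite group size, SoftmaxGRPO ascends an exact objective under binary rewards and loses it once a third reward level appears. We determine how much the update must change to recover one, for unclipped on-policy updates with independent rollouts. One scalar per group suffices. On any finite reward scale, a normalizer of centered advantages yields an objective exactly when it is a B-spline average determined by the group's values. For rewards in $[0,1]$, we find an explicit gain that is pointwise smallest among all gains of at least one that restore an objective. The resulting rule keeps the direction of every group's update, and at every group size $M\ge2$ it ascends a Bayesian-bootstrap version of the log moment-generating function. We compute the optimal ratio of largest to smallest gain exactly. At temperature $\tau$ it is $1+\Theta\big(\log(1+\sinh^2(\tfrac1{2\tau})/M)\big)$, uniformly in $M$ and $\tau$. No reward-based advantage rule with an objective, rescaled or not, preserves advantage gaps to a better order. At zero temperature with $K$ reward levels, the optimal ratio is exactly $1+(K-2)H_{M-1}$, where $H_n$ is the $n$th harmonic number.

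## 1 Introduction

Group-based policy gradient methods sample $M$ rollouts for a prompt and convert their rewards into advantages. With binary rewards, the expected update is the gradient of a transform of the pass probability [6]. Hernandez et al. [10] compute this transform for SoftmaxGRPO, which uses weights $w_i\propto e^{R_i/\tau}$ and advantages $Mw_i-1$. For bounded scalar rewards they show that the objective is $\log\mathbb E\,e^{R/\tau}$ in the limit $M\to\infty$. They also show that this cannot be extended to finite groups in general: with $M=2$ and $e^{R/\tau}\in\{1,2,4\}$, the update is not a gradient.

That counterexample is easy to repair. Multiply the advantages of the group $\{1,4\}$ by $10/9$, leave the other groups alone, and the update becomes a gradient. For larger groups and more reward levels, it is not clear that such a repair exists, because each group has only one free scalar and enters many integrability constraints. Nor is it clear how large the scalars must be.

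We answer both questions. The integrability constraints are the knot-insertion identities of B-splines, so they can be solved completely. For rewards in $[0,1]$ the least solution is a one-dimensional integral of the softmax weights:

$$
A_i=\gamma^\star\cdot(Mw_i-1),\qquad 
\gamma^\star=\frac{M-1}{M}\int_0^\infty\prod_{j=1}^M\frac{1}{1+sw_j}\,ds. \tag{1}
$$

We call this rule **SplineGRPO**. Our contributions, all for the unclipped on-policy update, are:

- We classify the per-group normalizers of centered advantages that have an objective, on every finite reward scale and, for continuous normalizers, on intervals (Theorem 1). The binary theory is the case of two knots.
- We show that (1) has an exact finite-group objective for all rewards in $[0,1]$. Every other gain of at least one with this property is at least $\gamma^\star$ on every nonconstant group (Theorem 2).
- We compute the least distortion of any rescaling with an objective on $[0,1]$ (Theorem 3). A lower bound of the same order holds for all reward-based rules (Theorem 4). For best-of-group updates on $K$ levels we find the exact optimum over all such rules (Theorem 5).

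## 2 Related Work

**Objectives of group-based updates.** Davis and Recht [6] express binary-reward updates through Bernstein polynomials, and Tajwar et al. [17] identify the objective of MaxRL. Beyond binary rewards, the closest works are Hernandez et al. [10] and Patel et al. [14]. The latter give a curl condition, show that GRPO [16] and MaxRL violate it at $M=2$, and measure the violation for larger groups. They restore an objective by summing binary advantages over reward thresholds, which in general changes the direction of a group's update. Gao et al. [8] study a different source of non-gradient updates, namely rewards that depend on the rest of the group. We know of no earlier classification of the normalizers that have an objective, and no lower bound on the change needed to obtain one.

**Leave-one-out estimators.** A symmetric group score minus a leave-one-out baseline gives an unbiased gradient. VIMCO [12] uses this for the importance-weighted bound [2], and the same device appears in log-mean-exp and max@$k$ advantages [7, 18]. These rules have objectives, but they are generally not rescalings of the softmax advantage. Theorem 4 applies to them. Our Lemma 1 is the familiar structure of potential games and Groves payments [13, 9], and is equivalent to a curl condition like that of [14]. We claim no novelty for it.

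**B-splines and Dirichlet averages.** The law of a uniformly random convex combination of $M$ numbers is a B-spline [5, 3]. It is also the Bayesian bootstrap of their mean [15]. Knot insertion and subdivision are due to Boehm [1] and Cohen et al. [4]. What is new here is that knot insertion is exactly the condition for an objective, together with the extremal results that follow. We prove the spline facts that we use.

## 3 SplineGRPO: Rescaled Softmax Advantages

### 3.1 Update rule

Fix a prompt and $M\ge2$. Draw rollouts $o_1,\dots,o_M$ independently from $\pi_\theta$, with rewards $R_i$. Write

$$X_i=e^{R_i/\tau},\qquad \bar X=\tfrac1M\textstyle\sum_iX_i,\qquad c=e^{1/\tau},$$

and let $T$ be the set of possible values of $X_i$. Rewards in $[0,1]$ correspond to $T=[1,c]$.

A *rule* assigns advantages $A_i=A(X_i;X_{-i})$, where $A$ is symmetric in the other $M-1$ values $X_{-i}$. Its expected update is

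$$U(\theta)=\mathbb E\Big[\frac1M\sum_iA_i\nabla_\theta\log\pi_\theta(o_i)\Big].$$

The rule *has an objective on $T$* if $U$ is a gradient field for every smooth positive policy on a finite response set and every assignment of values in $T$ to the responses. Our negative results need only tabular softmax policies.

SoftmaxGRPO uses $A_i^{\rm SM}=X_i/\bar X-1$. A *gain* is a symmetric function $\gamma$ of the group, and it defines the rule

$$A_i=\gamma(X)\,A_i^{\rm SM}=g(X)\,(X_i-\bar X),\qquad g=\gamma/\bar X. \tag{2}$$

We call $g$ the *normalizer*. Constant groups give no update, so only *mixed* (nonconstant) groups matter. When $T$ is finite, a group is *elementary* if it takes exactly two values and these are adjacent in $T$.

### 3.2 Normalizers with an objective

Let $D$ and $D'$ be uniformly random probability vectors with $M$ and $M-1$ coordinates, independent of the rollouts. For a bounded measurable function $\varphi$ on an interval containing $T$, define

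$$g_\varphi(X)=\mathbb E_D\,\varphi(\langle D,X\rangle).$$

For mixed $X$, this is the integral of $\varphi$ against the B-spline with knots $X_1,\dots,X_M$.

**Theorem 1 (classification).** *Let $T\subset\mathbb R$ have $K$ elements, $2\le K<\infty$, and let $g$ be a symmetric function on mixed groups. The following are equivalent.*

*(a) The rule $A_i=g(X)(X_i-\bar X)$ has an objective on $T$.*

*(b) For all $x<y<z$ in $T$ and all $Y\in T^{M-2}$,*

$$g(x,z,Y)=\frac{y-x}{z-x}\,g(x,y,Y)+\frac{z-y}{z-x}\,g(y,z,Y). \tag{3}$$

*(c) $g=g_\varphi$ for some $\varphi$ that is a polynomial of degree at most $M-2$ between each two consecutive points of $T$.*

*The values of such a $g$ on the $(K-1)(M-1)$ elementary groups can be chosen freely, and they determine $g$.*

*If instead $T$ is a compact interval and $g$ is continuous on $T^M$, then (a) holds if and only if $g=g_\varphi$ with $\varphi(u)=g(u,\dots,u)$. In both cases, with $\Phi$ an antiderivative of $\varphi$, the objective is*

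$$J(\theta)=\frac{M-1}{M}\,\mathbb E\,\Phi\big(\langle D',(X_1,\dots,X_{M-1})\rangle\big). \tag{4}$$

With two levels, (3) is vacuous and every normalizer has an objective, as in [6]. With more levels, the only freedom is one binary rule for each gap in the reward scale.

The theorem does not use the exponential form of $X$, so it also applies with $X=R$. Take $Y=(y,\dots,y)$. The group $(x,z,Y)$ has a larger standard deviation than both $(x,y,Y)$ and $(y,z,Y)$, so GRPO's normalizer violates (3) for every $M$ and every three levels. On an interval, the only continuous shift-invariant normalizers of $R_i-\bar R$ with an objective are the constants, as used in Dr. GRPO [11].

### 3.3 The least gain

Multiplying a gain by a positive constant only changes the step size. We therefore ask for the least gain that is at least one everywhere. Define

$$\gamma^\star(X)=\bar X\;\mathbb E_D\frac1{\langle D,X\rangle}. \tag{5}$$

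**Theorem 2 (least gain).** *Let $M\ge2$ and $\tau>0$. For rewards in $[0,1]$, the following hold.*

*(i) The gain $\gamma^\star$ is given by (1), satisfies $\gamma^\star\ge1$, and has the objective*

$$J_{M,\tau}(\theta)=\frac{M-1}{M}\;\mathbb E\log\sum_{i=1}^{M-1}D'_i\,e^{R_i/\tau}. \tag{6}$$

*(ii) Every gain $\gamma\ge1$ with an objective satisfies $\gamma\ge\gamma^\star$ on every mixed group. No regularity of $\gamma$ is assumed.*

*(iii) Up to a constant factor, $\gamma^\star$ is the only gain with an objective that is continuous on $[0,1]^M$ and invariant under common shifts of the rewards.*

*On a finite reward scale there is also a pointwise least gain $\gamma\ge1$ with an objective. It equals one on elementary groups and is strictly greater than one on all other mixed groups.*

The last statement contains both finite-group existence results of [10]. On two levels no repair is needed. On three or more, SoftmaxGRPO has no objective, and this now holds for every $M$, every $\tau$ and every choice of levels.

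One can avoid the integral in (1) by drawing a single $D$ per group and using $A_i=(X_i-\bar X)/\langle D,X\rangle$. This has the same expected update. It differs from SoftmaxGRPO only in that the mean in the denominator is replaced by a Bayesian-bootstrap mean.

### 3.4 Limit behavior

At $M=2$, the objective (6) is $\mathbb E R/(2\tau)$. For general $M$, the random variable inside the logarithm lies in $[1,c]$, has mean $Z_\tau=\mathbb E\,e^{R/\tau}$, and has variance $2\operatorname{Var}(X_1)/M$. Hence $J_{M,\tau}\to\log Z_\tau$ as $M\to\infty$.

The updates converge as well. Theorem 3 below gives $1\le\gamma^\star\le1+\sinh^2(\frac1{2\tau})/M$, and $\frac1M\sum_i|A_i^{\rm SM}|\le2$. So at fixed $\theta$ and $\tau$, the updates of SplineGRPO and SoftmaxGRPO differ by $O(1/M)$.

## 4 Lower Bounds on Distortion

A rule has *distortion at most $\kappa$* if there is a constant $C>0$ such that, in every group and for every pair with $R_i>R_j$,

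$$C\,(A^{\rm SM}_i-A^{\rm SM}_j)\;\le\;A_i-A_j\;\le\;\kappa\,C\,(A^{\rm SM}_i-A^{\rm SM}_j). \tag{7}$$

For a positive gain, the distortion is $\sup\gamma/\inf\gamma$ over mixed groups. In this section we write

$$b=c-1,\qquad V=\frac{b^2}{4c}=\sinh^2\frac1{2\tau},\qquad L=\log\Big(1+\frac VM\Big),\qquad H_n=\sum_{k=1}^n\frac1k.$$

### 4.1 Rescaled rules

**Theorem 3 (exact optimum).** *Let $M\ge2$ and $\tau>0$. Among gains with an objective for rewards in $[0,1]$, the least distortion is attained by $\gamma^\star$ and equals*

$$\kappa^\star=\max_X\gamma^\star(X)=\max_{1\le k\le M-1}\Big(1+\frac{kb}M\Big)\,\mathbb E\frac1{1+bB_k},\qquad B_k\sim\mathrm{Beta}(k,M-k). \tag{8}$$

*Moreover, $\kappa^\star-1\le\min\{V/M,\,5L\}$, and $\kappa^\star$ has the values and limits in the middle three rows of Table 1.*

| Rewards | Regime | Least distortion of a gain with an objective |
|---|---|---|
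| two levels | any $M,\tau$ | $1$ (from [10]) |
| $[0,1]$ | $M=2$ | $\frac1{2\tau}\coth\frac1{2\tau}$ |
| $[0,1]$ | $\tau$ fixed, $M\to\infty$ | $1+V/M+o(1/M)$ |
| $[0,1]$ | $M$ fixed, $\tau\to0$ | $\frac{M-1}M\big(\frac1\tau-H_{M-2}\big)+o(1)$ |
| $K$ levels | $\tau=0$ | $1+(K-2)H_{M-1}$ (Theorem 5) |

**Table 1.** The cost of an exact finite-group objective.

For the two settings with $M=8$ used in [10], formula (8) gives $\kappa^\star\approx1.5$ at $\tau=0.3$ and $\kappa^\star\approx6.6$ at $\tau=0.1$.

Theorem 3 also settles group filtering. Suppose that each group is kept with a probability depending on its rewards, and that discarded groups contribute zero. The retention probability is then a gain. So the best worst-case retention probability of a filter with an objective on $[0,1]$ is exactly $1/\kappa^\star$, attained by $\gamma^\star/\kappa^\star$.

### 4.2 Arbitrary rules

A rule might hope to do better by changing the direction of each group's update. This saves at most a constant factor in $\kappa-1$.

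**Theorem 4 (lower bound for all rules).** *Let $M\ge2$ and $\tau>0$. If a rule has an objective for rewards in $[0,1]$ and distortion at most $\kappa$, then*

$$\kappa\ge1+\frac L{12}\qquad\text{and}\qquad\kappa\ge\frac12\log\Big(1+\frac{2b}M\Big).$$

Thus the least distortion is $1+\Theta(L)$ with absolute constants, both for gains and for arbitrary rules. In particular, for $\tau\le1$, keeping the distortion below a fixed bound requires $M=\Omega(e^{1/\tau})$. For fixed $M$ and $\tau\to0$, the second inequality shows that SplineGRPO is asymptotically within a factor of two of every rule.

### 4.3 Zero temperature

At $\tau=0$, the softmax weights are uniform on the highest-reward rollouts, which we call *winners*. We define distortion by (7), with these best-of-group advantages in place of $A^{\rm SM}$. Only the order of the rewards matters, so label the levels $1,\dots,K$.

**Theorem 5 (best-of-group updates).** *Let $M,K\ge2$ and $\tau=0$. Among all rules with an objective on $K$ levels, the least distortion is exactly $1+(K-2)H_{M-1}$. It is attained by the following gain. Groups with several winners have gain one. If there is a single winner at level $\ell$, and the next-highest level $\ell'$ occurs $j$ times, the gain is $(\ell-\ell')H_{M-1}+1-H_j$.*

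For $K=2$ the gain is identically one, and the rule is the MaxRL limit found in [10].

**Scope of claims.** All results concern independent on-policy rollouts, advantages that depend only on the group's rewards, and the unclipped update. They do not cover PPO clipping, length normalization or adaptive group sizes. The lower bounds are worst-case over groups, and they measure the change in advantages rather than the reward of the trained policy.

## 5 Discussion and Conclusion

The finite-group obstruction for SoftmaxGRPO can be removed without changing the direction of any group's update. The Bernstein polynomials of the binary theory become B-splines, and for rewards in $[0,1]$ there is a single least repair with an explicit objective. Its distortion is close to one when $M$ is large compared with $e^{1/\tau}$. At fixed $M$ it grows linearly in $1/\tau$, and no reward-based rule with an objective avoids that growth.

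We have not determined the exact least distortion over arbitrary rules at positive temperature. We also report no experiments, so whether the repair improves language-model training remains open.

## A Derivation of the Classification and the Least Gain

### A.1 Potentials

**Lemma 1.** *If a rule has an objective on a finite set $T$, then there is a symmetric $\Psi:T^{M-1}\to\mathbb R$ such that, in every group,*

$$A_i-A_j=\Psi(X_{-j})-\Psi(X_{-i}). \tag{9}$$

*Conversely, on any $T$, a rule that satisfies (9) and $\sum_iA_i=0$ has the objective $\frac1M\mathbb E\,\Psi(X_1,\dots,X_{M-1})$.*

*Proof.* Let $T=\{t_1,\dots,t_K\}$. Use one response per value, with probabilities $p_k\propto e^{\theta_k}$ and $\theta_K=0$. By exchangeability,

$$U=\sum_km_k(p)\nabla p_k,\qquad m_k(p)=\mathbb E\,A(t_k;W),\quad W\sim p^{\otimes(M-1)}.$$

The map $\theta\mapsto p$ is a diffeomorphism onto the open simplex. So if $U$ is a gradient, then $\sum_km_k\,dp_k=dJ$ there for some function $J$.

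Integrating along segments shows that $J$ is a polynomial of degree at most $M$. Homogenizing with $\sum_kp_k=1$, we can write $J=\frac1M\mathbb E\,F(X_1,\dots,X_M)$ with $F$ symmetric. Differentiating in the direction $e_k-e_l$ gives

$$\mathbb E\,[A(t_k;W)-A(t_l;W)]=\mathbb E\,[F(t_k,W)-F(t_l,W)].$$

Both sides are homogeneous polynomials in $p$ of degree $M-1$, so their coefficients agree. By symmetry in $W$, the difference $F(t_k,W)-A(t_k;W)$ does not depend on $k$. Call it $\Psi(W)$. Then $A_i=F(X)-\Psi(X_{-i})$, which gives (9).

For the converse, averaging (9) over $j$ gives $A_1=\frac1M\sum_j\Psi(X_{-j})-\Psi(X_{-1})$. The score of $o_1$ has mean zero and is independent of $X_{-1}$. Therefore

$$U=\frac{M-1}M\,\mathbb E\big[\Psi(X_1,\dots,X_{M-1})\nabla\log\pi_\theta(o_1)\big]=\frac1M\nabla\,\mathbb E\,\Psi(X_1,\dots,X_{M-1}).\qquad\square$$

We will often read (9) as follows: $\Psi(x,Y)-\Psi(y,Y)$ is the advantage gap between $x$ and $y$ in the group $(x,y,Y)$.

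### A.2 Dirichlet averages

**Lemma 2.** *For bounded measurable $\varphi$, the normalizer $g_\varphi$ satisfies (3) and has the objective (4).*

*Proof.* Put $\Psi(W)=(M-1)\,\mathbb E\,\Phi(\langle D',W\rangle)$. The ratio $D_1/(D_1+D_2)$ is uniform on $[0,1]$ and independent of $(D_1+D_2,D_3,\dots,D_M)$. That vector is $\mathrm{Dirichlet}(2,1,\dots,1)$, so it has density $(M-1)D_1'$ with respect to the law of $D'$. For $x\ne y$, writing $\zeta=\sum_{k\ge2}D'_kY_{k-1}$, we get

$$
\begin{aligned}
g_\varphi(x,y,Y)&=(M-1)\,\mathbb E\Big[D_1'\int_0^1\varphi\big(D_1'(ux+(1-u)y)+\zeta\big)\,du\Big]\\
&=\frac{\Psi(x,Y)-\Psi(y,Y)}{x-y}.
\end{aligned}
$$

This is (9) for the rule $g_\varphi(X)(X_i-\bar X)$, so Lemma 1 gives the objective. Telescoping $\Psi(z,Y)-\Psi(x,Y)$ through $\Psi(y,Y)$ gives (3). $\square$

### A.3 Subdivision

**Lemma 3.** *Let $T$ be finite. For each mixed group $X$ there is a probability distribution $\lambda_X$ on elementary groups such that every symmetric $g$ satisfying (3) obeys*

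$$g(X)=\sum_G\lambda_X(G)\,g(G).$$

*In particular, $\bar X=\sum_G\lambda_X(G)\,\bar G$.*

*Proof.* If $X$ is elementary, take the point mass at $X$. Otherwise let $x=\min X$ and $z=\max X$, and let $y$ be the successor of $x$ in $T$, so that $x<y<z$. Identity (3) writes $g(X)$ as a convex combination of its values on two mixed groups, with weights that do not depend on $g$.

Each new group replaces one extreme entry by $y$. Either its range contains fewer points of $T$, or its range is the same and it has fewer extreme entries. So repeating the step terminates at elementary groups.

Finally, $g(X)=\bar X$ satisfies (3), because $(z-x)(x+z)=(y-x)(x+y)+(z-y)(y+z)$. $\square$

### A.4 Proof of Theorem 1

If (a) holds, Lemma 1 gives $(x-y)\,g(x,y,Y)=\Psi(x,Y)-\Psi(y,Y)$, and telescoping gives (b). Lemma 2 shows that (c) implies (a), with the objective (4).

Now assume (b), and fix adjacent points $t<t'$ of $T$. Let $G$ have $j$ entries $t'$ and $M-j$ entries $t$. Then $\langle D,G\rangle$ is distributed as $t+(t'-t)B_j$, with $B_j\sim\mathrm{Beta}(j,M-j)$.

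For $1\le j\le M-1$, these densities form a basis of the polynomials of degree at most $M-2$ on $[t,t']$. The $L^2$ pairing on that space is nondegenerate. So exactly one such polynomial $\varphi$ has prescribed integrals against the $M-1$ densities.

Choose $\varphi$ on each gap so that $g_\varphi=g$ on elementary groups. Both functions satisfy (3), so by Lemma 3 they agree on all mixed groups. This proves (c). The construction accepts any values on the elementary groups, which proves the claim about free choice.

Finally, let $T$ be a compact interval, and let $g$ be continuous with an objective. Put $\varphi(u)=g(u,\dots,u)$. Given a mixed $X$, choose a finite subset of $T$ that contains its entries and has gaps of length at most $\eta$. On its elementary groups, $g-g_\varphi\to0$ uniformly as $\eta\to0$, by uniform continuity. Lemma 3 then gives $g(X)=g_\varphi(X)$. The converse is Lemma 2. $\square$

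### A.5 Proof of Theorem 2

**(i)** The normalizer $g^\star=\gamma^\star/\bar X$ is $g_\varphi$ with $\varphi(u)=1/u$, so Lemma 2 gives (6). Since $\mathbb E_D\langle D,X\rangle=\bar X$, Jensen's inequality gives $\gamma^\star\ge1$.

For (1), let $\xi_1,\dots,\xi_M$ be independent standard exponentials with sum $\Gamma$. Then $\xi/\Gamma$ is distributed as $D$ and is independent of $\Gamma$, and $\mathbb E[1/\Gamma]=1/(M-1)$. Hence

$$\frac1{M-1}\,\mathbb E\frac1{\langle D,w\rangle}=\mathbb E\frac1{\langle\xi,w\rangle}=\int_0^\infty\mathbb E\,e^{-s\langle\xi,w\rangle}\,ds=\int_0^\infty\prod_j\frac1{1+sw_j}\,ds.$$

Since $\gamma^\star=\frac1M\mathbb E[1/\langle D,w\rangle]$, this is (1).

**(ii)** Let $\gamma\ge1$ have an objective, and put $g=\gamma/\bar X$. Given a mixed $X$, choose a finite subset of $[1,c]$ that contains its entries and has gaps of length at most $\eta$. For an elementary group $G$, both $\bar G$ and $\langle D,G\rangle$ lie in the same gap. Since $1/u$ is 1-Lipschitz on $[1,c]$,

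$$g(G)\ge1/\bar G\ge g^\star(G)-\eta.$$

Both $g$ and $g^\star$ satisfy (3), so Lemma 3 gives $g(X)\ge g^\star(X)-\eta$. Let $\eta\to0$.

**(iii)** A shift-invariant gain takes a single value $\gamma_0$ on constant groups. The interval case of Theorem 1 then gives $\varphi(u)=\gamma_0/u$, so $\gamma=\gamma_0\gamma^\star$. Conversely, $\gamma^\star$ is continuous and depends only on $w$, so it is shift-invariant.

**Finite scales.** By Theorem 1, exactly one normalizer $g_T$ with an objective equals $1/\bar G$ on every elementary group $G$. By Lemma 3 and Jensen's inequality,

$$g_T(X)=\sum_G\frac{\lambda_X(G)}{\bar G}\ge\frac1{\bar X}.$$

Any gain $\gamma\ge1$ with an objective has $g(G)\ge1/\bar G$, so Lemma 3 gives $g\ge g_T$.

If $X$ is mixed and not elementary, one step of (3) splits it, with positive weights, into two groups whose means are different and average to $\bar X$. Apply $g_T\ge1/\text{mean}$ to each. Strict convexity of $1/u$ then gives $g_T(X)>1/\bar X$. $\square$

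## B Proofs of the Distortion Bounds

### B.1 Proof of Theorem 3

Normalize a gain of finite distortion so that $\inf\gamma=1$. By Theorem 2(ii), its distortion is at least $\max\gamma^\star$. Since $\gamma^\star\ge1$, the gain $\gamma^\star$ attains this value.

**The maximum is at a two-valued group.** Fix all coordinates except $X_1=x$. Put $S=\sum_{j\ge2}X_j$ and $\zeta=\sum_{j\ge2}D_jX_j$, and let $q(x)=(x+S)/(D_1x+\zeta)$. Then $M\gamma^\star=\mathbb E\,q(x)$, and

$$q'(x)=\frac{\zeta-D_1S}{(D_1x+\zeta)^2},\qquad M(x+S)^2\,\partial_x\gamma^\star=\mathbb E\big[(\zeta-D_1S)\,q(x)^2\big].$$

The function $q$ is positive, and $q'$ has the sign of $\zeta-D_1S$. So the last expectation is nondecreasing in $x$. Thus $\partial_x\gamma^\star$ can change sign only from negative to positive, and $\gamma^\star$ is maximized at $x=1$ or $x=c$.

Applying this to each coordinate reduces the problem to groups with $k$ entries $c$ and $M-k$ entries $1$. Constant groups give the value one. For $1\le k\le M-1$ the value is

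$$\gamma_k=\Big(1+\frac{kb}M\Big)\,\mathbb E\frac1{1+bB_k},$$

which proves (8). For $M=2$ this is $(1+b/2)(\log c)/b=\frac1{2\tau}\coth\frac1{2\tau}$.

**Large groups.** Integration by parts gives $\mathbb E[(MB_k-k)f(B_k)]=\mathbb E[B_k(1-B_k)f'(B_k)]$ for smooth $f$. Taking $f(u)=1/(1+bu)$ yields

$$\gamma_k-1=\frac1M\,\mathbb E\,\psi(B_k),\qquad\psi(u)=\frac{b^2u(1-u)}{(1+bu)^2}. \tag{10}$$

We have $(1+bu)^2=(1-u+cu)^2\ge4cu(1-u)$. Hence $\psi\le V$, with equality at $u=1/(c+1)$, and so $\kappa^\star-1\le V/M$.

If $M\to\infty$ with $k/M\to1/(c+1)$, then $B_k$ converges to $1/(c+1)$ in probability. Therefore $M(\kappa^\star-1)\to V$.

**A uniform bound.** We use $\psi(u)\le(1-u)/u$ and $\psi(u)\le b/(1+bu)$. For $k\ge2$, the first inequality gives

$$\gamma_k-1\le\frac{M-k}{M(k-1)}<1.$$

For $k=1$, the density of $B_1$ is $(M-1)(1-u)^{M-2}$. Splitting (10) at $u=1/M$ gives

$$\gamma_1-1\le\int_0^{1/M}\frac{b\,du}{1+bu}+\int_{1/M}^1M(1-u)^{M-1}\,du\le\log\Big(1+\frac bM\Big)+1.$$

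If $V\le M$, then $\kappa^\star-1\le V/M\le L/\log2$. If $V>M$, then $L>\log2$. Also $b=4V+b/c<4V+1$, so $1+b/M\le4(1+V/M)$. Hence $\kappa^\star-1\le1+\log4+L\le5L$.

**Low temperature.** We have

$$\gamma_1=(M-1)\Big(\frac1M+\frac1b\Big)\Big[\log c-\int_0^1\big(1-(1-u)^{M-2}\big)\frac{b\,du}{1+bu}\Big].$$

As $\tau\to0$, the integral increases to $\int_0^1\big(1-(1-u)^{M-2}\big)\,du/u=H_{M-2}$, and $(\log c)/b\to0$. So $\gamma_1=\frac{M-1}M(\frac1\tau-H_{M-2})+o(1)$. All other $\gamma_k$ are below $2$, so $\kappa^\star=\gamma_1$ for small $\tau$. $\square$

### B.2 Proof of Theorem 4

Rescale the rule so that $C=1$ in (7). Put $a=b/M$ and $f(s)=1/(1+as)$, and fix an integer $N$ with $2\le N\le M$.

**Two paths with the same endpoints.** Take an equally spaced grid from $1$ to $c$ with step $\eta$, and let $\Psi$ be the potential on this grid given by Lemma 1. Let $\Delta$ be the increase in $\Psi$ when $N-1$ of its arguments move from $1$ to $c$ and the rest stay at $1$. The softmax gap between $x$ and $y$ in a group $X$ is $M(x-y)/\sum_iX_i$.

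First move the arguments directly to $c$, one at a time. The $k$th move involves a group with $k$ entries $c$ and $M-k$ entries $1$. The upper bound in (7) gives

$$\Delta\le\kappa\,b\sum_{k=1}^{N-1}f(k).$$

Alternatively, raise all $N-1$ arguments from $t$ to $t+\eta$, one at a time, before going on to the next grid point. Each move involves a group with $N$ entries in $\{t,t+\eta\}$ and $M-N$ entries equal to $1$. By the lower bound in (7), it increases $\Psi$ by at least $M\eta/\big(M+N(t+\eta-1)\big)$. The sum of these lower bounds is a Riemann sum for

$$(N-1)\int_0^b\frac{du}{1+Nu/M}=(N-1)\,\frac bN\int_0^Nf(s)\,ds.$$

Comparing the two paths eliminates $\Psi$. Letting $\eta\to0$ gives

$$\kappa\ge Q_N:=\frac{\frac1N\int_0^Nf(s)\,ds}{\frac1{N-1}\sum_{k=1}^{N-1}f(k)}.$$

In particular, $Q_2=\frac{1+a}{2a}\log(1+2a)\ge\frac12\log(1+2a)$, which is the second claim.

**A lower bound on $Q_N$.** For $1\le k\le N-1$, let $S_k$ be $N$ times a $\mathrm{Beta}(k,N-k)$ variable. It has mean $k$ and variance $k(N-k)/(N+1)$. Averaged over $k$, these variances give $N/6$, and the laws of the $S_k$ give the uniform law on $[0,N]$.

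On $[0,N]$ we have $f''\ge2a^2/(1+aN)^3$. Expand $f(S_k)$ to second order around $k$ and average over $k$. This shows that the numerator of $Q_N$ exceeds the denominator by at least $Na^2/\big(6(1+aN)^3\big)$. The denominator is at most one, so

$$Q_N-1\ge\frac{Na^2}{6(1+aN)^3}. \tag{11}$$

**Choice of $N$.** We use $L\le V/M\le a/4$.

- If $a<1/M$, then $c<2$. Taking $N=M$ in (11) gives $Q_N-1\ge b^2/(6Mc^3)\ge V/(6M)\ge L/6$.
- If $1/M\le a\le1/2$, take $N=\lfloor1/a\rfloor$. Then $2\le N\le M$ and $aN\in[\frac12,1]$, so $aN/(1+aN)^3\ge\frac18$. Now (11) gives $Q_N-1\ge a/48\ge L/12$.
- If $a>1/2$, put $\rho=a/(1+a)$, so that $Q_2=\operatorname{artanh}(\rho)/\rho$. Then

$$Q_2-1=\sum_{i\ge1}\frac{\rho^{2i}}{2i+1}\ge\frac13\log\frac1{1-\rho^2}=\frac13\log\Big(1+\frac{a^2}{1+2a}\Big)\ge\frac13\log\Big(1+\frac a4\Big)\ge\frac L3.$$

In every case $\kappa\ge1+L/12$. $\square$

### B.3 Proof of Theorem 5

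In a mixed group with $j$ winners, the best-of-group gap between a winner and a non-winner is $M/j$. The gap between two non-winners is zero.

**Lower bound.** Take $C=1$ in (7), and let $\Psi$ be the potential from Lemma 1. Raise all $M-1$ arguments from level $\ell$ to $\ell+1$, one at a time. The $j$th move involves a group with $j$ winners, so $\Psi$ increases by at least $MH_{M-1}$ in total.

Do this for $\ell=1,\dots,K-2$. Then raise one argument to level $K$, which adds at least $M$. Finally, lower the other $M-2$ arguments to level $1$. These last moves compare two non-winners, so by (7) they leave $\Psi$ unchanged. Therefore

$$\Psi(K,1,\dots,1)-\Psi(1,\dots,1)\ge M\big(1+(K-2)H_{M-1}\big).$$

The left side is the advantage gap in the group $(K,1,\dots,1)$, which is at most $\kappa M$.

**Upper bound.** For an $(M-1)$-tuple $W$ whose highest level $\ell$ occurs $j$ times, define

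$$\Psi(W)=M\big[(\ell-2)H_{M-1}+H_j\big].$$

In a mixed group, deleting any non-winner gives the same value of $\Psi$, and so does deleting any winner. It therefore suffices to check (9) for one winner and one non-winner.

With $j\ge2$ winners, the difference is $M(H_j-H_{j-1})=M/j$, which matches gain one. With a single winner at level $\ell$, and the next level $\ell'$ occurring $j$ times, the difference is $M[(\ell-\ell')H_{M-1}+1-H_j]$. This matches the stated gain. The advantages sum to zero, so the rule has an objective by Lemma 1.

The gain is at least one, because $j\le M-1$. If $\ell-\ell'\le K-2$, it is at most $(K-2)H_{M-1}$. If $\ell-\ell'=K-1$, then $\ell'=1$ and $j=M-1$, and the gain equals $1+(K-2)H_{M-1}$. $\square$
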